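# Distributed Weighted Vertex Cover via Edge Slacks

Claude

*Autonomous unpublished manuscript*

#### Abstract

We give a short, self-contained proof of a theorem of Grandoni, Könemann and Panconesi. It states that, in an $n$-node network with non-negative integer node weights, a vertex cover of at most twice the minimum weight can be found without global knowledge in $\mathrm{O}(\log n+\log \hat W)$ expected rounds. Messages have $\mathrm{O}(\log W)$ bits, and the expected local work per round is $\mathrm{O}(\Delta\log(\Delta W))$. Here $\hat W$ is the average weight, $W$ the largest weight and $\Delta$ the largest degree.

The algorithm is that of Koufogiannakis and Young with one of its two subroutines deleted. The analysis tracks the slack of each edge, that is, the smaller residual weight of its endpoints. It adds two inequalities and takes an average, with no case distinction. A separate short argument, for a variant of the algorithm, recovers the known bound of $\mathrm{O}(\log n)$ expected rounds.

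Categories and Subject Descriptors: F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation algorithms, distributed algorithms, potential function, vertex cover

## 1. INTRODUCTION

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes, in which each node $v$ has a non-negative integer weight $w_v$. A set of nodes is a *vertex cover* if it meets every edge. A cover is *2-approximate* if its total weight is at most twice that of a lightest cover. We write $\hat W$ for the average weight, $W$ for the largest weight, and $\Delta$ for the largest degree.

Finding a lightest cover is NP-hard [Karp 1972], while a 2-approximate one can be found in linear time [Bar-Yehuda and Even 1981]. Every smaller constant factor is hard under the Unique Games Conjecture [Khot and Regev 2008], and a recent preprint announces NP-hardness without the conjecture [OpenAI 2026].

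In a network with unit weights, the endpoints of a maximal matching form a 2-approximate cover. Israeli and Itai [1986] find such a matching in $\mathrm{O}(\log n)$ expected rounds. For general weights, fast $(2+\epsilon)$-approximations are due to Khuller et al. [1994], Bar-Yehuda et al. [2017], Ben-Basat et al. [2019] and Davies-Peck [2026], among others. For polynomially bounded weights, Ben-Basat et al. also reach the factor 2 deterministically in $\mathrm{O}(\log n)$ rounds. They do so by setting $\epsilon=1/(nW)$, which requires global information.

An algorithm is *fully distributed* if it needs no such information. Our purpose is to give a simpler proof of the following result.

**Theorem 1.1** [Grandoni et al. 2008]. *For non-negative integer weights, a fully distributed randomized algorithm finds a 2-approximate vertex cover in $\mathrm{O}(\log n+\log\hat W)$ expected rounds. Its messages have $\mathrm{O}(\log W)$ bits, and each node performs $\mathrm{O}(\Delta\log(\Delta W))$ expected work per round.*

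The original proof replaces each node $v$ by $w_v$ copies and imitates the Israeli–Itai algorithm on the resulting graph. It uses a counting lemma on "good" nodes, two ways of generating proposals, and exponential estimates for both.

The simplest earlier proof we know of, and the closest to ours, is by Koufogiannakis and Young [2011, Section 2]. It gives the weight-independent bound $\mathrm{O}(\log n)$. Their nodes take random roles, which we call sender and receiver, and each sender proposes to a random adjacent receiver of no smaller residual weight. Each receiver then tosses a second coin. On heads it serves its proposers in turn. On tails it simulates that process and executes only the last step. The proof counts covered edges. It applies a tail bound to the number of usable edges and then treats two cases, the second of which splits again. The second coin is there because a sender that is only partly served need not cover any of its other edges.

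Our idea is to count partial service as progress. We measure an edge by its *slack*, the smaller residual weight of its endpoints. Suppose that a sender $v$ has residual weight $r_v$, and that each of its candidate receivers $u$ has room for an amount $a_u$ of it after serving everyone else. If $v$ proposes to $t$, then the new slack of $vu$ is

$$\text{at most } a_u,\qquad\text{and also}\qquad\text{at most } r_v-a_t .$$

Add the two bounds and average over $u$ and $t$. The $a$'s cancel, so the slack is halved on average. The second coin, the simulation, the tail bound and the cases all become unnecessary.

Several ingredients are borrowed. Our Algorithm $\mathcal A$ is the Koufogiannakis–Young algorithm with the second coin fixed to heads, and the device of conditioning on the other senders' choices is also theirs. Grandoni et al. already used a potential summed over edges, namely the sum of the products of residual weights. The approximation guarantee is the classical one of Bar-Yehuda and Even. To our knowledge, the use of the total slack, the cancellation above, and the variant in Section 4 are new.

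Section 2 fixes the model and proves two standard facts, and Section 3 proves Theorem 1.1. Section 4 is not needed for that theorem. It shows that the $\mathrm{O}(\log n)$ bound can also be obtained without the second coin or the simulation.

## 2. PRELIMINARIES

The network is $G$, and it operates in synchronous rounds. In a round, each node may send one message to each neighbor and compute locally. Initially a node knows only its own weight and its incident links. Nodes need no identifiers, and they draw independent random bits at unit cost. We read $\mathrm{O}(\log x)$ as $\mathrm{O}(\log(2+x))$, and $\log n+\log\hat W$ as $\log(n\hat W)$.

Each node keeps a *residual weight* $r_v$, initially $w_v$. The *slack* of an edge and the *total slack* are

$$s_{uv}=\min\{r_u,r_v\},\qquad \Phi=\sum_{e\in E}s_e .$$

An edge is *live* if its slack is positive. A *payment* on an edge subtracts its current slack from the residual weights of both endpoints. Under payments, residual weights and slacks remain non-negative integers and never increase.

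**Lemma 2.1** [Bar-Yehuda and Even 1981]. *If a sequence of payments leads to $\Phi=0$, then $C=\{v: r_v=0\}$ is a 2-approximate vertex cover.*

*Proof.* Every edge has slack zero, so it meets $C$. Let $y_e$ be the total amount paid on $e$, so that $\sum_{e\ni v}y_e=w_v-r_v$. For any vertex cover $C^*$,

$$\sum_{v\in C}w_v=\sum_{v\in C}\sum_{e\ni v}y_e\le 2\sum_{e\in E}y_e\le 2\sum_{v\in C^*}\sum_{e\ni v}y_e\le 2\sum_{v\in C^*}w_v.\qquad\square$$

**Lemma 2.2.** *Let $N\ge1$ and $0<c<1$. Let $X_0,X_1,\dots$ be non-negative integer random variables with $E[X_k]\le N(1-c)^k$. Then the expected number of indices $k$ with $X_k>0$ is at most $\lceil(\ln N)/c\rceil+1/c$.*

*Proof.* This expectation is $\sum_k\Pr[X_k\ge1]\le\sum_k\min\{1,N(1-c)^k\}$. The first $\lceil(\ln N)/c\rceil$ terms are at most 1 each. The others sum to at most $\sum_{j\ge0}(1-c)^j=1/c$. $\square$

## 3. DISTRIBUTED VERTEX COVER VIA EDGE SLACKS

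Algorithm $\mathcal A$ is shown in Figure 1. Each pass through the loop is a *phase* and takes three rounds.

```
r_v := w_v
repeat
  1. toss a fair coin to become a sender or a receiver
     send this role and r_v to all neighbors
     if r_v = 0: output "inside" and halt
     if no neighbor sent a positive weight: output "outside" and halt

  2. if sender:
        A(v) := the adjacent receivers u with r_u >= r_v
        if A(v) is not empty: propose to a uniformly random t(v) in A(v)

  3. if receiver: serve each proposer x, in any order:
        p := min{r_v, r_x};  r_v := r_v - p;  send p to x
     if sender and an amount p arrives:  r_v := r_v - p
```

Fig. 1. Algorithm $\mathcal A$ at node $v$.

A sender proposes to at most one receiver, so the proposals form node-disjoint stars. Hence each phase amounts to a sequence of payments.

**Lemma 3.1.** *If a phase starts with $\Phi=0$, then all remaining nodes halt in it. Once all nodes have halted, the inside nodes form a 2-approximate vertex cover.*

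*Proof.* A node with no live edge halts in Step 1, which gives the first claim. As long as an edge is live, its endpoints send each other positive weights and neither halts. So $\Phi=0$ once all nodes have halted. The inside nodes are then exactly those with $r_v=0$, and Lemma 2.1 applies. $\square$

**Lemma 3.2.** *Messages have $\mathrm{O}(\log W)$ bits, and each node performs $\mathrm{O}(\Delta\log(\Delta W))$ expected work per phase.*

*Proof.* A message holds $\mathrm{O}(1)$ bits and at most one integer in $\{0,\dots,W\}$. A node performs $\mathrm{O}(\Delta)$ comparisons, subtractions and list operations on numbers of $\mathrm{O}(\log(\Delta W))$ bits. It also tosses a coin and makes at most one uniform choice among at most $\Delta$ links. By rejection sampling, that choice takes $\mathrm{O}(\log\Delta)$ random bits in expectation. $\square$

We now come to the main step.

**Lemma 3.3.** *If a phase starts with total slack $\Phi$, then the total slack $\Phi'$ at its end satisfies $E[\Phi']\le\frac78\Phi$.*

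*Proof.* Unprimed values refer to the start of the phase, and primed values to its end. Fix the roles, a sender $v$ with $A(v)\neq\emptyset$, and the proposals of all other senders. Then $t=t(v)$ is still uniform in $A(v)$. For $u\in A(v)$, define

$$b_u=\max\Big\{0,\;r_u-\sum_{x\ne v:\ t(x)=u}r_x\Big\},\qquad a_u=\min\{r_v,b_u\}.$$

Thus $b_u$ is what $u$ would keep if it served only the other senders. These numbers do not depend on $t$.

Each $u\in A(v)$ ends the phase with at most $b_u$. Also, $t$ still holds at least $b_t$ when it serves $v$, so $v$ loses at least $a_t$. Therefore, for every $u\in A(v)$,

$$s'_{vu}\le a_u\qquad\text{and}\qquad s'_{vu}\le r_v-a_t .$$

Add these inequalities and sum over $u\in A(v)$. Since $E[a_t]$ is the average of the $a_u$, the $a$'s cancel in expectation:

$$2\,E\Big[\sum_{u\in A(v)}s'_{vu}\Big]\le|A(v)|\,r_v=\sum_{u\in A(v)}s_{vu}. \tag{1}$$

This holds whatever the other senders propose, so it holds given the roles alone.

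Call an edge $vu$ *eligible* if $v$ is a sender and $u\in A(v)$. An eligible edge has exactly one sender, so by (1) the eligible edges lose at least half of their total slack in expectation. The other slacks do not increase. Finally, a live edge $vu$ with $r_v\le r_u$ is eligible whenever $v$ is a sender and $u$ is a receiver, which happens with probability $1/4$. Hence $E[\Phi-\Phi']\ge\frac12\cdot\frac14\,\Phi$. $\square$

**Lemma 3.4.** *The expected number of rounds of Algorithm $\mathcal A$ is $\mathrm{O}(\log n+\log\hat W)$.*

*Proof.* Let $\Phi_k$ be the total slack after $k$ phases. If $\Phi_0=0$, the algorithm halts at once. Otherwise, since the weights are non-negative integers,

$$1\le\Phi_0\le\sum_{uv\in E}w_uw_v\le(n\hat W)^2 .$$

Lemma 3.3 gives $E[\Phi_k]\le(n\hat W)^2(7/8)^k$. By Lemma 2.2, the expected number of phases that start with positive total slack is $\mathrm{O}(\log(n\hat W))$. By Lemma 3.1, only one further phase is executed. $\square$

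With Lemmas 3.1 and 3.2, this completes the proof of Theorem 1.1.

## 4. A WEIGHT-INDEPENDENT VARIANT

Algorithm $\mathcal B$ is obtained from Algorithm $\mathcal A$ by two changes.

- In Step 2, every remaining node $v$ draws $t(v)$ uniformly among all its $d_v$ neighbors of positive residual weight, independently of the roles. If $v$ is a sender, it proposes to $t(v)$. Proposals made to senders are ignored.
- In Step 3, a receiver serves its proposers in non-increasing order of residual weight.

The proposals that are served still form node-disjoint stars, so Lemma 3.1 and the bound on message size remain valid. Sorting adds $\mathrm{O}(\Delta\log\Delta)$ comparisons per node and phase.

Fix the residual weights at the start of a phase. Let $Z_v$ be the event that $v$ ends the phase with residual weight zero.

**Lemma 4.1.** *For every live edge $vu$ with $r_v\le r_u$,*

$$\Pr[Z_u]+\Pr[Z_v\mid t(v)=u]\ge\frac18. \tag{2}$$

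*Proof.* Let $S=\{x\ne v: t(x)=u,\ r_x\ge r_v\}$, and let $L$ be the total residual weight of the senders in $S$. The variable $L$ depends only on the random choices of nodes other than $u$ and $v$.

If $L\ge r_u$ and $u$ is a receiver, then $Z_u$ holds. If $L\le r_u-r_v$, $u$ is a receiver, and $v$ is a sender with $t(v)=u$, then $Z_v$ holds, because only senders in $S$ can be served before $v$. So the left side of (2) is at least $\frac14\Pr[L\notin I]$, where $I$ is the open interval $(r_u-r_v,\,r_u)$.

Now condition on $S$. If $S$ is empty, then $L=0\notin I$. Otherwise, fix the roles of all but one node $x\in S$. This leaves two equally likely values of $L$. They differ by $r_x\ge r_v$, so at most one lies in $I$. Hence $\Pr[L\notin I]\ge1/2$. $\square$

This yields a new proof of the expected round bound of Koufogiannakis and Young [2011].

**Theorem 4.2.** *For non-negative integer weights, Algorithm $\mathcal B$ finds a 2-approximate vertex cover in $\mathrm{O}(\log n)$ expected rounds, with messages of $\mathrm{O}(\log W)$ bits and no global knowledge.*

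*Proof.* Only the number of rounds remains to be bounded. Consider a phase that starts with $m$ live edges. Sum the left side of (2) over all ordered pairs $(v,u)$ such that $vu$ is live. By Lemma 4.1, the sum is at least $m/8$. Since $t(v)$ is uniform, $\sum_u\Pr[Z_v\mid t(v)=u]=d_v\Pr[Z_v]$. The sum therefore equals $2\sum_v d_v\Pr[Z_v]$, where $v$ ranges over the endpoints of live edges.

When $Z_v$ holds, all $d_v$ live edges at $v$ cease to be live, and each edge is counted at most twice in this way. So the expected number of live edges drops by at least $\frac12\sum_v d_v\Pr[Z_v]\ge m/32$. The claim follows from Lemma 2.2, with $N=n^2$ and $c=1/32$, and Lemma 3.1. $\square$
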